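# The Price of Distribution-Free Safety: Minimax Regret of Conformal Policy Learning in a Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned treatment rule is safe at level $\alpha$ if the probability that it treats someone who would do better under control is at most $\alpha$. Conformal policy learning (CPL; Jin and Egami, 2026) gives this guarantee for every population in randomized experiments, and its welfare is asymptotically optimal when the outcome model is right. We ask how much welfare the distribution-free guarantee costs at a given sample size, and how much of that cost another algorithm could avoid.

We answer both questions for balanced experiments with fixed $\alpha\le 0.1$, under a correctly specified logistic model with Gaussian covariates. The model has one known effect modifier and $d$ prognostic covariates, with $n^\epsilon\le d\le n^{1-\epsilon}$. The prognostic coefficient has norm in $[r,1/2]$, where $r\ge\sqrt{d/n}$. The minimax welfare regret is of order $d/n$ if safety is required only within the model. It is of order $d/n+d/(nr\log n)$ if safety is required for every population, and of order $d/(nr)$ for the best CPL procedure. Distribution-free safety can therefore inflate regret by a power of $n$, whatever the algorithm. For $r\le1/\log n$, CPL can be improved by a factor of order $\log n$ and no more. An explicit modification of CPL attains this improvement and remains exactly safe.

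## 1 Introduction

A treatment rule that raises the average outcome can still leave many individuals worse off. When this matters, one can require that a rule learned from $n$ observations obey, for a new unit,
$$
\mathbb P\bigl(\text{the unit is treated and } Y(1)<Y(0)\bigr)\le\alpha . \tag{1}
$$
Jin and Egami (2026) showed that, in a randomized experiment with binary outcomes, (1) can be met at every sample size and for every population. Their method, conformal policy learning (CPL), thresholds a conformal p-value built from observable proxies for harm. With consistent outcome regressions and an atomless score, its welfare converges to the best welfare compatible with worst-case safety.

Convergence leaves two questions open. Could a different distribution-free algorithm converge faster? And if the outcome model happens to be right, is anything lost by insisting on safety when it is wrong?

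Both questions turn on one feature of counterfactual harm. Its sharp upper bound is the smaller of two regression functions, one from each arm. CPL guesses which arm gives the smaller value and calibrates on that arm. A wrong guess is safe, but it wastes part of the harm budget. An analyst who trusts the model can estimate the total waste and spend it, without knowing where the guesses were wrong. We show that an analyst who must be safe for every population can do this only to a limited extent.

### 1.1 Overview of contributions

We study the Gaussian logistic model of Section 2.1, with fixed $\alpha\le0.1$, dimension $n^\epsilon\le d\le n^{1-\epsilon}$, and prognostic signal strength in $[r,1/2]$ for some $r\ge\sqrt{d/n}$. We prove matching upper and lower bounds for three classes of algorithms.

| Algorithms | Minimax regret | At $r=\sqrt{d/n}$ |
|---|---|---|
| Safe within the model | $d/n$ | $d/n$ |
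| Safe for every population | $d/n+d/(nr\log n)$ | $\sqrt{d/n}\,/\log n$ |
| CPL, with any score and inclusion function | $d/(nr)$ | $\sqrt{d/n}$ |

The main result is the lower bound in the second row. In the last column, the distribution-free requirement replaces the regret by its square root, up to a logarithm. The populations responsible are mild. They have the same covariate law, conditional treatment effect and informative arm as a logistic population, and uniformly close regression functions.

The upper bound in the second row shows that CPL is not rate-optimal when $r\to0$. We attain the optimal rate by running CPL at a data-dependent level, which returns an estimate of the wasted budget. The estimate is conservative on average for every population, so (1) still holds exactly.

Section 2 sets up the problem and states the three rates. Section 3 gives the lower bound. Section 4 analyzes and improves CPL, Section 5 treats safety within the model, and Section 6 discusses what remains open. Proofs are in the appendices.

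### 1.2 Related Work

The closest work is Jin and Egami (2026), whose welfare results give no rates or lower bounds. The sharp harm bound is studied by Zhang et al. (2013) and Kallus (2022). Li et al. (2023) and Ben-Michael et al. (2024) learn harm-aware policies by empirical optimization, without an exact guarantee of the form (1). Ji et al. (2023) obtain model-agnostic bounds on partially identified effects by learning a dual solution on one fold and evaluating it on another. Selective calibration uses the same principle, and we measure its cost against all distribution-free algorithms.

Known impossibility results concern distribution-free intervals for regression functions (Barber, 2020; Lee and Barber, 2021) or individual effects (Tao et al., 2026). Here a distribution-free and asymptotically optimal procedure exists, and the question is its rate. Our within-model algorithm uses the fact that signal strength is easier to estimate than direction (Dicker, 2014; Kong and Valiant, 2018). It also uses Taylor bias correction on independent folds (see Koltchinskii and Li, 2023).

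Several other ingredients are borrowed. High-frequency perturbations come from deconvolution lower bounds (Fan, 1991), and hiding a perturbation along an unknown direction is familiar from Diakonikolas et al. (2017). Sawaya et al. (2024) treat link estimation in high dimensions as deconvolution. Logarithmic gains from unbiased estimation of an approximation to a nonsmooth function go back to Lepski et al. (1999); see also Cai and Low (2011), and Zhou and Li (2019) for Fourier truncation. The product in (8) is the Poisson estimator (see Beskos et al., 2006). To our knowledge, the three rates and the exactly safe correction of CPL are new.

## 2 Problem Setup and Conceptual Framework

### 2.1 Problem Setup

We observe $n$ i.i.d. copies of $(X,T,Y)$. The treatment $T$ is a fair coin independent of $(X,Y(0),Y(1))$, and $Y=Y(T)\in\{0,1\}$. An algorithm, possibly randomized, returns a treatment probability $\hat\pi(x)\in[0,1]$. We write $\langle f\rangle$ for the mean of $f(X)$ over a fresh covariate, with the data held fixed. Let $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$ and
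$$
\tau=\mu_1-\mu_0,\qquad \gamma=\min\{\mu_0,1-\mu_1\},\qquad \Delta=\tfrac12(\mu_0+\mu_1-1).
$$
Then $\gamma=(1-\tau)/2-|\Delta|$, and $S=2Y-1$ has $\mathbb E[S\mid X]=2\Delta(X)$. The *informative arm*, which attains the minimum in $\gamma$, is the treated arm when $\Delta>0$ and the control arm when $\Delta<0$.

The conditional probability of harm is at most $\gamma$, with equality for some coupling of the potential outcomes (Kallus, 2022). The coupling does not affect the data, and we never restrict it. Thus (1) means that the worst-case harm rate $\mathbb E\langle\hat\pi\gamma\rangle$ is at most $\alpha$.

**The model.** Write $X=(U,W)\in\mathbb R\times\mathbb R^d$ and $\Lambda(y)=1/(1+e^{-y})$. Under $P_\theta$,
$$
X\sim N(0,I_{d+1}),\qquad \mu_t(u,w)=\Lambda\bigl((2t-1)u+\theta^\top w\bigr),\qquad \|\theta\|\le\tfrac12 . \tag{2}
$$
Here $U$ modifies the treatment effect and $W$ is prognostic. With $z=\theta^\top w$, direct calculation gives
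$$
\gamma_\theta=\Lambda(-u-|z|),\qquad \Delta_\theta=\frac{\sinh z}{2(\cosh u+\cosh z)},\qquad \rho_\theta:=\frac{\tau_\theta}{\gamma_\theta}=\frac{e^{2u}-1}{1+e^{u-|z|}} . \tag{3}
$$
So $|\Delta_\theta|\le|z|/4$, and the sign of $z$ determines the informative arm. A small $\|\theta\|$ means that the two arms are nearly tied.

**Conventions.** Fix $\alpha\in(0,0.1]$ and $\epsilon\in(0,1/2)$. Throughout, $n^\epsilon\le d\le n^{1-\epsilon}$ and $n\ge n_0(\alpha,\epsilon)$. Put $\delta=\sqrt{d/n}$, $\operatorname{sgn}(0)=1$ and $1/0=\infty$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\alpha$ and $\epsilon$.

### 2.2 Connecting Regret to Unspent Harm Budget

Let $\pi_{\lambda,\theta}=\mathbf 1\{\rho_\theta>\lambda\}$. There is a unique $\lambda_\theta>0$ for which $\pi^*_\theta=\pi_{\lambda_\theta,\theta}$ has $\langle\pi_\theta^*\gamma_\theta\rangle=\alpha$ (Lemma A.1). Define the regret and the ranking loss by
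$$
\mathrm{Reg}_\theta(\hat\pi)=\mathbb E_\theta\langle\tau_\theta(\pi^*_\theta-\hat\pi)\rangle,\qquad L_\theta(\pi)=\bigl\langle|\tau_\theta-\lambda_\theta\gamma_\theta|\,|\pi^*_\theta-\pi|\bigr\rangle .
$$
Since $(\tau_\theta-\lambda_\theta\gamma_\theta)(\pi^*_\theta-\pi)\ge0$ pointwise,
$$
\mathrm{Reg}_\theta(\hat\pi)=\lambda_\theta\bigl(\alpha-\mathbb E_\theta\langle\hat\pi\gamma_\theta\rangle\bigr)+\mathbb E_\theta L_\theta(\hat\pi). \tag{4}
$$
Both terms are nonnegative for a safe algorithm, so $\pi^*_\theta$ is the welfare-optimal safe policy of Jin and Egami. Errors in $\theta$ enter the ranking loss quadratically, whereas unspent budget enters (4) linearly.

### 2.3 Three Classes of Algorithms

An algorithm is *model-safe* if it satisfies (1) under every $P_\theta$ in (2). It is *distribution-free safe* if it satisfies (1) under every population.

A *CPL procedure* splits the sample into training and calibration folds of any sizes. From the training fold it chooses, in any way:

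- a score $V(x,y)$, nondecreasing in $y$;
- an inclusion function $g(x,t)\in[0,1]$, with $\bar g(x)=g(x,0)+g(x,1)>0$.

On the calibration fold it draws $G_i\sim\mathrm{Bern}(g(X_i,T_i))$, sets $Y_i^\dagger=\mathbf 1\{Y_i=T_i\}$, and computes
$$
p(x)=\frac{1/\bar g(x)+\sum_iG_i\mathbf 1\{V(X_i,Y_i^\dagger)\le V(x,0)\}/\bar g(X_i)}{1/\bar g(x)+\sum_iG_i/\bar g(X_i)} .
$$
It returns any policy $\hat\pi\le\mathbf 1\{p\le\alpha\}$. All such procedures are distribution-free safe.

Let $\mathcal R_{\rm model}(r)$, $\mathcal R_{\rm free}(r)$ and $\mathcal R_{\rm CPL}(r)$ be the infima, over the three classes, of $\sup_{r\le\|\theta\|\le1/2}\mathrm{Reg}_\theta(\hat\pi)$.

**Theorem 1 (Minimax regret).** *Uniformly over $\sqrt{d/n}\le r\le1/2$,*
$$
\mathcal R_{\rm model}(r)\asymp\frac dn,\qquad \mathcal R_{\rm free}(r)\asymp\frac dn+\frac{d}{nr\log n},\qquad \mathcal R_{\rm CPL}(r)\asymp\frac d{nr}.
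$$
*The upper bounds are attained without knowledge of $r$.*

Theorem 1 follows from Theorems 2–6 below, since every distribution-free safe algorithm is model-safe. Regret below $n^{-1/2}$ is possible because (1) averages over the sample.

## 3 The Limit of Distribution-Free Safety

The next theorem applies to every algorithm. It says that small regret in the model forces excess harm just outside it. The proof is in Appendix B.1.

**Theorem 2 (Regret versus excess harm).** *Let $\sqrt{d/n}\le r\le1/2$. For each $\theta$ with $\|\theta\|=r$ there is a population $Q_\theta$ with the same covariate law, conditional treatment effect and informative arm as $P_\theta$, and with regression functions uniformly within $\sqrt{d/(n\log n)}$ of those of $P_\theta$, such that every algorithm obeys*
$$
\sup_{\|\theta\|=r}\mathrm{Reg}_\theta(\hat\pi)+C\sup_{\|\theta\|=r}\bigl(\mathbb E_{Q_\theta}\langle\hat\pi\gamma_{Q_\theta}\rangle-\alpha\bigr)_+\ \ge\ \frac{c\,d}{nr\log n}.
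$$

To build $Q_\theta$, we subtract from both regression functions a small wave in the index $z$, of height and wavelength about $h\asymp\delta/\sqrt{\log n}$. The wave has no low-frequency component. The data locate the index only to within about $\delta$, and averaging over this uncertainty damps the wave by a factor $e^{-c\delta^2/h^2}$. The sample therefore cannot detect it.

The harm bound does respond to the wave, because $\gamma$ has a kink at $z=0$ and a kink contains all frequencies. The worst-case harm rate rises by order $h^2/r$. A distribution-free algorithm must leave that much budget unspent, even when $P_\theta$ is the truth.

## 4 Conformal Policy Learning and Its Optimal Correction

### 4.1 The Cost of Selective Calibration

An inclusion function acts through $\kappa(x)=\{g(x,1)-g(x,0)\}/\bar g(x)\in[-1,1]$. An included unit has $Y^\dagger=0$ with conditional probability
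$$
\tfrac{1+\kappa}2(1-\mu_1)+\tfrac{1-\kappa}2\mu_0=\gamma+\ell_\kappa,\qquad \ell_\kappa:=|\Delta|-\kappa\Delta\in[0,1]. \tag{5}
$$
We call $\ell_\kappa$ the *slack*. CPL charges each treated unit $\gamma+\ell_\kappa$ against the budget, although only $\gamma$ is needed.

For upper bounds we use a moment estimator. Let $\beta(y)=\mathbb E[(2\Lambda(Z_1+yZ_2)-1)Z_2]$, with $Z_1,Z_2$ independent standard normals. Given the average $\hat v$ of $S_iW_i$ on a fold, set
$$
\hat\theta=\beta^{-1}\bigl(\min\{\|\hat v\|,\beta(3/5)\}\bigr)\,\hat v/\|\hat v\|,\qquad \hat\kappa(x)=\operatorname{sgn}(\hat\theta^\top w), \tag{6}
$$
with $\hat\theta=0$ if $\hat v=0$.

*Plug-in CPL* is the welfare-optimal procedure of Jin and Egami with these fitted models. It takes $g(x,t)=\mathbf 1\{2t-1=\hat\kappa(x)\}$, $V(x,0)=-\rho_{\hat\theta}(x)$ and $V(x,1)=+\infty$. At level $\alpha'$, it treats when $p(x)\le\alpha'$ and $\rho_{\hat\theta}(x)>0$. The resulting policy is $\pi_{\hat\lambda,\hat\theta}$ for a calibrated cutoff $\hat\lambda\in[0,\infty]$.

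**Theorem 3 (Regret of CPL).** *For $\sqrt{d/n}\le r\le1/2$, every CPL procedure has $\sup_{\|\theta\|=r}\mathrm{Reg}_\theta\ge c\,d/(nr)$. Plug-in CPL at level $\alpha$, with the sample split in half, obeys*
$$
\mathrm{Reg}_\theta\le C\Bigl(\frac dn+\min\Bigl\{\|\theta\|,\frac d{n\|\theta\|}\Bigr\}\Bigr)\qquad\text{for all }\|\theta\|\le\tfrac12 .
$$

The proof is in Appendix B.2.

### 4.2 Proposed Method: Refunding the Slack

The lower bound in Theorem 3 uses the fact that $\kappa$ lies in $[-1,1]$ for every sample. The marginal guarantee (1) suggests that it could suffice for the *mean* of $\kappa$ to lie there. We build such a statistic and use it to estimate the slack.

Fix an even probability density $f$ whose characteristic function $\phi$ is smooth and supported in $[-1,1]$. One example is the normalized square of the Fourier transform of an even smooth bump on $[-1/2,1/2]$. Then
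$$
\Gamma(y)=\int_{-y}^yf=\frac2\pi\int_0^1\phi(t)\frac{\sin(ty)}t\,dt \tag{7}
$$
is a smoothed sign function, with $0\le1-|\Gamma(y)|\le C(1+|y|)^{-3}$.

Let $m=\lfloor n/6\rfloor$ and $\Omega=\sqrt{\epsilon m\log n/20}$. In a fold of size $2m$, unit $j$ casts the vote $\sigma_j(x)=S_j\operatorname{sgn}(W_j^\top w)$ on the informative arm at $x$. Draw $N'\sim\mathrm{Poisson}(m)$ and set
$$
\hat\Gamma(x)=\frac2\pi\int_0^1\frac{\phi(t)}t\,\operatorname{Im}\prod_{j=1}^{N'}\Bigl(1+\frac{\mathrm it\Omega\,\sigma_j(x)}m\Bigr)dt, \tag{8}
$$
with $\hat\Gamma=0$ if $N'>2m$. Apart from this truncation, $\hat\Gamma(x)$ has mean $\Gamma(\Omega\,\mathbb E\sigma_1(x))\in[-1,1]$ under every population. Under $P_\theta$, this mean resolves the sign of $z$ at scale $\delta/\sqrt{\log n}$, the scale of the wave in Section 3.

> **Algorithm 1: CPL with a refund**
>
> Use disjoint folds $\mathcal I_1,\dots,\mathcal I_5$ of sizes $m,2m,m,m,m$, and put $\zeta=n^{-\epsilon/4}$.
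>
> 1. On $\mathcal I_1$, compute $\hat\theta$ and $\hat\kappa$ by (6). Let $\lambda_+=\lambda_{\hat\theta}+1/\log n$ and $A=\{x:\rho_{\hat\theta}(x)>\lambda_+,\ |\hat\theta^\top w|\le\delta\log n\}$.
> 2. On $\mathcal I_2$, compute $\hat\Gamma$ by (8).
> 3. Compute $\hat\Sigma=\frac1{2m}\sum_{i\in\mathcal I_3}\mathbf 1_A(X_i)S_i\{\hat\Gamma(X_i)-\hat\kappa(X_i)\}$.
> 4. Compute $\hat D=\frac1{2m}\sum_{i\in\mathcal I_4}\mathbf 1_A(X_i)S_i\hat\kappa(X_i)$. If $\hat D\le\zeta$, let the refund $\hat R$ be $\hat\Sigma$ clipped to $[-\alpha/4,\zeta]$. Otherwise let $\hat R=0$.
> 5. On $\mathcal I_5$, calibrate plug-in CPL at level $\alpha+\hat R-1/n$, obtaining $\hat\lambda$.
>
> **Output:** $\pi_{\hat\lambda,\hat\theta}$ if $\hat\lambda\le\lambda_+$; otherwise treat nobody.

**Theorem 4 (Distribution-free safety).** *Algorithm 1 satisfies (1) under every population.*

**Theorem 5 (Optimal regret).** *Algorithm 1 obeys*
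$$
\mathrm{Reg}_\theta\le C\Bigl(\frac dn+\min\Bigl\{\|\theta\|,\frac d{n\|\theta\|\log n}\Bigr\}\Bigr)\qquad\text{for all }\|\theta\|\le\tfrac12 .
$$

The proofs are in Appendices B.3 and B.4. The threshold $n_0$ does not depend on the population, so using plug-in CPL when $n<n_0$ gives safety at every sample size.

The delicate point in Theorem 4 is that $\hat\Gamma$ can be polynomially large, so clipping $\hat\Sigma$ from below could bias the refund upward. Step 4 handles this. If the true slack on $A$ exceeds the cap $\zeta$, any refund is affordable. If it does not, passing the check shows that $|\Delta|$ has small integral over $A$, and the lower clip is then almost never active.

## 5 Safety Within the Model

Inside the model, the harm of a plug-in policy depends to first order only on the length of the estimated coefficient. That length can be estimated with very small bias. The proof of the next result is in Appendix B.5.

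**Theorem 6 (Model-safe regret).** *For $\sqrt{d/n}\le r\le1/2$, every model-safe algorithm has $\sup_{\|\theta\|=r}\mathrm{Reg}_\theta\ge c\,d/n$. One model-safe algorithm has $\mathrm{Reg}_\theta\le Cd/n$ whenever $\sqrt{d/n}\le\|\theta\|\le1/2$, and $\mathrm{Reg}_\theta\le C(d/n+d^{1/3}/\sqrt n)$ for all $\|\theta\|\le1/2$.*

The polynomial gap does not depend on excluding weak signals. Taking $r=\sqrt{d/n}$ in the lower bounds, and maximizing the upper bounds over $\theta$, gives the following.

**Corollary 7.** *Over the whole ball $\|\theta\|\le1/2$,*
$$
\mathcal R_{\rm model}(0)\le C\Bigl(\frac dn+\frac{d^{1/3}}{\sqrt n}\Bigr),\qquad \frac{c\sqrt{d/n}}{\log n}\le\mathcal R_{\rm free}(0)\le\frac{C\sqrt{d/n}}{\sqrt{\log n}},\qquad \mathcal R_{\rm CPL}(0)\asymp\sqrt{d/n}.
$$

## 6 Discussion

In model (2), the polynomial part of the gap between CPL and model-based learning is forced by the distribution-free guarantee. For $r\ge\sqrt{d/n}$, at most a factor of order $\log n$ is due to selective calibration.

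The lower bounds carry over to any larger class of populations that contains this model. The regret upper bounds are specific to it. We have not optimized constants, and we do not claim that Algorithm 1 beats CPL at moderate sample sizes. One gap remains: when signals below $\sqrt{d/n}$ are included, Corollary 7 determines the distribution-free rate only within a factor $\sqrt{\log n}$.

## References

- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 3487–3524.
- Ben-Michael, E., Imai, K., and Jiang, Z. (2024). Policy learning with asymmetric counterfactual utilities. *JASA*, 119, 3045–3058.
- Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 68, 333–382.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.
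- Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101, 269–284.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19, 1257–1272.
- Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
- Jin, Y. and Egami, N. (2026). Conformal policy learning with distribution-free safety guarantees. arXiv:2609.17296.
- Kallus, N. (2022). What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
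- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.
- Li, H., Zheng, C., Cao, Y., Geng, Z., Liu, Y., and Wu, P. (2023). Trustworthy policy learning under the counterfactual no-harm criterion. *ICML*.
- Sawaya, K., Uematsu, Y., and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
- Tao, C., Zhou, Z., and Yang, Y. (2026). Impossibility of distribution-free predictive inference for individual treatment effects. arXiv:2605.05051.
- Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
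- Zhang, Z., Wang, C., Nie, L., and Soon, G. (2013). Assessing the heterogeneity of treatment effects via potential outcomes of individual patients. *JRSS C*, 62, 687–704.
- Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.

## A Auxiliary lemmas

A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$, with a constant depending only on $a,\alpha,\epsilon$. We denote such quantities by $\mathrm{negl}$. An event holds *typically* if its complement has negligible probability. We write $z,z',\hat z$ for $\theta^\top w,\theta'^\top w,\hat\theta^\top w$, and $\varphi$ for the standard normal density. The formulas of Section 2 are also used for $\|\theta\|\le3/5$.

### A.1 The optimal policy

For $\lambda,y\ge0$, let
$$
b_\lambda(y)=\log\frac{\lambda e^{-y}+\sqrt{\lambda^2e^{-2y}+4+4\lambda}}2\ \in\ \bigl[\tfrac12\log(1+\lambda),\ \log(1+\lambda)\bigr].
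$$
Factoring the quadratic in $e^u$ that arises from (3) gives, with $b=b_\lambda(|z|)$,
$$
\tau_\theta-\lambda\gamma_\theta=\gamma_\theta\,\frac{(e^u-e^b)\,(e^u+(1+\lambda)e^{-b})}{1+e^{u-|z|}} . \tag{9}
$$
Hence $\pi_{\lambda,\theta}=\mathbf 1\{u>b_\lambda(|z|)\}$. Define $\bar\lambda$ by $\mathbb P(U>\frac12\log(1+\bar\lambda))=\alpha/4$, and put
$$
\bar u=\log(1+\bar\lambda),\qquad J=[\bar u+1,\bar u+2],\qquad K_\theta=\{u\in J,\ |z|\le1\},\qquad H_\theta(\lambda)=\langle\pi_{\lambda,\theta}\gamma_\theta\rangle .
$$

**Lemma A.1.** *Let $\|\theta\|,\|\theta'\|\le3/5$, let $\lambda,\lambda'\in[0,\bar\lambda]$, and let $\pi$ be any policy.*

*(a) We have $H_\theta(0)>0.108$, $H_\theta(\bar\lambda)\le\alpha/4$ and $-C\le H_\theta'(\lambda)\le-c$. The root $\lambda_\theta$ lies in $[c,\bar\lambda-c]$, depends only on $\|\theta\|$, and is $C$-Lipschitz in $\theta$.*

*(b) For fixed $w$, the policies $\pi_{\lambda,\theta}$ and $\pi_{\lambda',\theta'}$ differ on an interval of $u$ of length at most $C(|\lambda-\lambda'|+|z-z'|)$. Also $L_\theta(\pi_{\lambda',\theta'})\le C(|\lambda'-\lambda_\theta|^2+\|\theta-\theta'\|^2)$.*

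*(c) On $K_\theta$, we have $c\le\mu_t\le1-c$ and $|\Delta_\theta|\ge c|z|$. Also $\langle(1-\pi)\mathbf 1_{K_\theta}\rangle\le CL_\theta(\pi)$.*

*(d) If $\|\theta\|=\|\theta'\|$, then $L_\theta(\pi)+L_{\theta'}(\pi)\ge c\langle(|z|-|z'|)^2\mathbf 1\{|z|,|z'|\le1\}\rangle$.*

*Proof.* Differentiation gives $c\le\partial_\lambda b\le C$ and $|\partial_yb|\le C$. It also gives $|\partial_yb|\ge c$ when $y\le1$ and $\lambda$ is bounded away from zero. For $0\le u\le\bar u+2$, (9) yields
$$
c\,|u-b|\,\mathbf 1\{|z|\le1\}\ \le\ |\tau_\theta-\lambda\gamma_\theta|\ \le\ C|u-b| . \tag{10}
$$

(a) Since $\Lambda$ is convex on $(-\infty,0]$,
$$
H_\theta(0)=\tfrac12\langle\Lambda(-|u|-|z|)\rangle\ge\tfrac12\Lambda\bigl(-1.6\sqrt{2/\pi}\bigr)>0.108 .
$$
The bound at $\bar\lambda$ follows from its definition. The derivative is $H'_\theta=-\langle\varphi(b)\Lambda(-b-|z|)\partial_\lambda b\rangle$, which lies in $[-C,-c]$. The claims on $\lambda_\theta$ follow from these bounds, rotation invariance, and $|H_\theta-H_{\theta'}|\le C\|\theta-\theta'\|$.

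(b) The first claim follows from the derivative bounds on $b$. For the second, integrate the upper bound in (10) over the interval of disagreement.

(c) The first two claims follow from (2) and (3). On $K_\theta$ we have $u-b\ge1$, so $\pi_\theta^*=1$ and $\tau_\theta-\lambda_\theta\gamma_\theta\ge c$ by (10).

(d) Here $\lambda_\theta=\lambda_{\theta'}$. Fix $w$ with $|z|,|z'|\le1$, and let $b,b'$ be the two optimal thresholds. For $u$ between them, $|\pi^*_\theta-\pi|+|\pi^*_{\theta'}-\pi|=1$. By (10), the two integrands then sum to at least $c\min\{|u-b|,|u-b'|\}$. Integrating in $u$ gives at least $c(b-b')^2\ge c(|z|-|z'|)^2$. ∎

### A.2 Estimation and calibration

Put $s_\theta=\min\{\|\theta\|,\delta^2/\|\theta\|\}$, so that $s_\theta\le\delta$.

**Lemma A.2.** *Under $P_\theta$, with a fold of size at least $cn$, typically $\|\hat\theta-\theta\|\le C\delta$. On that event,*
$$
\ell_{\hat\kappa}\le|z|\mathbf 1\{\operatorname{sgn}z\ne\operatorname{sgn}\hat z\},\qquad \bigl\langle|z|\mathbf 1\{\operatorname{sgn}z\ne\operatorname{sgn}\hat z\}\bigr\rangle\le Cs_\theta .
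$$

*Proof.* By symmetry, $v=\mathbb E_\theta[SW]$ has the direction of $\theta$ and length $\beta(\|\theta\|)$. We have $\beta(0)=0$ and $\beta'(y)=2\mathbb E[\Lambda'(Z_1+yZ_2)Z_2^2]$. Thus $c\le\beta'\le C$ and $|\beta''|\le C$ on $[0,3/5]$.

Since $|a^\top SW|=|a^\top W|$, every unit projection of $\hat v-v$ is sub-Gaussian with variance proxy $C/n$. A union bound over a $1/2$-net of the sphere gives $\|\hat v-v\|\le C\delta$ with probability at least $1-e^{-d}$. The lengths of $\hat\theta$ and $\theta$ then differ by at most $C\delta$. If $\theta\ne0$, their unit directions differ by at most $2\|\hat v-v\|/\|v\|\le C\delta/\|\theta\|$. This proves the first claim.

The pointwise bound follows from $|\Delta_\theta|\le|z|/4$. If $\vartheta$ is the angle between $\theta$ and $\hat\theta$, the displayed mean equals $\|\theta\|(1-\cos\vartheta)/\sqrt{2\pi}$. Finally, $1-\cos\vartheta\le C\min\{1,\delta^2/\|\theta\|^2\}$. ∎

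**Lemma A.3.** *Condition on $\hat\theta$ and a level $\alpha'\in[\alpha/2,2\alpha]$, both independent of a calibration fold of size at least $cn$. Let $\pi=\pi_{\hat\lambda,\hat\theta}$ be plug-in CPL at level $\alpha'$. There is a random variable $B\in[0,1]$ with the following properties.*

*(a) Under any population, $\langle\pi(\gamma+\ell_{\hat\kappa})\rangle\le B$ and $\alpha'-C/n\le\mathbb EB\le\alpha'$. Typically $|B-\alpha'|\le\log n/\sqrt n$.*

*(b) Under $P_\theta$, suppose $\|\hat\theta-\theta\|\le C\delta$ and $|B-\alpha|\le2\zeta$. Then $|\hat\lambda-\lambda_\theta|\le C(|B-\alpha|+\delta)$ and*
$$
\langle\tau_\theta(\pi_\theta^*-\pi)\rangle\le\lambda_\theta\bigl(\alpha-B+\langle\pi\ell_{\hat\kappa}\rangle\bigr)+C\{(B-\alpha)^2+\delta^2\}. \tag{11}
$$

*Proof.* (a) Each unit is included with probability $1/2$, whatever its covariate. Condition on the number $N$ included. For an included unit, let $\xi_i=-\rho_{\hat\theta}(X_i)$ if $Y_i^\dagger=0$, and $\xi_i=+\infty$ otherwise. By (5), the $\xi_i$ are i.i.d. with distribution function
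$$
F(t)=\langle(\gamma+\ell_{\hat\kappa})\mathbf 1\{-\rho_{\hat\theta}\le t\}\rangle .
$$
Write $\xi_i=F^{-1}(B_i)$ with $B_i$ i.i.d. uniform. Put $k=\lfloor\alpha'(N+1)\rfloor$ and $B=B_{(k)}$, where $B_{(0)}=0$ and $\xi_{(0)}=-\infty$.

The event $p(x)\le\alpha'$ is equivalent to $-\rho_{\hat\theta}(x)<\xi_{(k)}$. Hence $\hat\lambda=\max\{0,-\xi_{(k)}\}$ and $\langle\pi(\gamma+\ell_{\hat\kappa})\rangle\le F(\xi_{(k)}-)\le B$. The bounds on the mean follow from $\mathbb E[B\mid N]=k/(N+1)$ and $\mathbb E(N+1)^{-1}\le C/n$. For concentration, apply Hoeffding's inequality to $N$ and to the numbers of $B_i$ below $\alpha'\pm\log n/\sqrt n$.

(b) On $[0,\bar\lambda]$, the function $\lambda\mapsto F(-\lambda)$ is continuous and strictly decreasing. It is within $C\delta$ of $H_\theta$, by Lemmas A.1(b) and A.2. Lemma A.1(a) then gives $\hat\lambda\in(0,\bar\lambda)$, $F(-\hat\lambda)=B$, and the bound on $|\hat\lambda-\lambda_\theta|$. Thus $\langle\pi\gamma_\theta\rangle=B-\langle\pi\ell_{\hat\kappa}\rangle$. Apply (4) to the fixed policy $\pi$, and bound $L_\theta(\pi)$ by Lemma A.1(b). ∎

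### A.3 A prior that cannot be learned

Let $\delta\le r\le1/2$ and $\delta_0=c_1\delta$, where $c_1\le1/4$ is chosen below. Draw $\theta$ with first coordinate $(r^2-\delta_0^2)^{1/2}$, and with the other coordinates independent and uniform on $\{\pm\delta_0/\sqrt{d-1}\}$. Then $\|\theta\|=r$. We write $\overline{\mathbb E}$ for expectations that also average over this prior.

Call two such vectors *separated* if they differ in at least $(d-1)/4$ coordinates. For separated vectors,
$$
\delta_0\le\|\theta-\theta'\|\le2\delta_0,\qquad r\le\|\theta+\theta'\|\le2r . \tag{12}
$$
Because their norms agree, $z-z'$ and $z+z'$ are independent centered Gaussians.

**Lemma A.4.** *Given $\theta$, let $\mathcal D$ consist of at most $n$ independent observations with standard Gaussian covariates, each with regression functions uniformly within $\delta_0$ of those of $P_\theta$. Allow also an independent pair $(X_0,I)$, where $X_0$ is standard Gaussian and the bit $I$ has any law given $(X_0,\theta)$. Let $\theta'$ be a draw from the posterior given $\mathcal D$. If the absolute constant $c_1$ is small enough, then $\theta$ and $\theta'$ are separated with probability at least $1-e^{-cd}$.*

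*Proof.* Let $\theta^0$ be the prior mean. Consider a reference experiment in which all observations come from $P_{\theta^0}$, the bit $I$ is a fair coin, and $\theta'$ is generated from $\mathcal D$ by the same kernel. There $\theta'$ is independent of $\theta$. By Hoeffding's inequality, separation fails with probability at most $e^{-(d-1)/8}$.

Since $\Lambda(y)(1-\Lambda(y))\ge e^{-|y|}/4$, the likelihood ratio of one observation has second moment at most
$$
1+4\,\mathbb E\bigl[(|(\theta-\theta^0)^\top W|+\delta_0)^2e^{|U|+|\theta^{0\top}W|}\bigr]\le1+C_1\delta_0^2,
$$
with $C_1$ absolute. The bit contributes a factor of at most 2. By Cauchy–Schwarz, separation fails in the actual experiment with probability at most $\sqrt2\exp\{C_1c_1^2d/2-(d-1)/16\}$. Take $C_1c_1^2\le1/16$. ∎

## B Technical proofs

### B.1 Proof of Theorem 2

**Step 1: the perturbation.** Fix a smooth probability density $\chi$ supported in $[1,2]$, and let
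$$
\Psi(y)=\int\chi(\omega)\sin(\omega y)\,d\omega .
$$
This is an odd Schwartz function with $|\Psi(y)|\le\min\{1,2|y|\}$. By the Riemann–Lebesgue lemma, $\int_0^\infty\Psi=\int\chi(\omega)\omega^{-1}d\omega\ge1/2$. Put
$$
h=\frac{\delta_0}{5\sqrt{\log n}},\qquad \psi_\theta(x)=c_2\,h\,\Psi(z/h)\,\mathbf 1_{K_\theta}(x).
$$
By Lemma A.1(c), we can choose $c_2\le1$ so that $|\psi_\theta|\le|\Delta_\theta|/2$.

Let $Q_\theta$ have standard Gaussian covariates and regression functions $\mu_t-\psi_\theta$. These lie in $[0,1]$, by Lemma A.1(c) and $|\psi_\theta|\le h\to0$. The function $\tau$ is unchanged, and $\Delta_\theta$ becomes $\Delta_\theta-\psi_\theta$, which has the same sign. So $Q_\theta$ has the stated properties, and
$$
\gamma_{Q_\theta}=\gamma_\theta+\operatorname{sgn}(z)\psi_\theta . \tag{13}
$$
Substituting $y=z/h$,
$$
\langle\operatorname{sgn}(z)\psi_\theta\rangle=2c_2\,\mathbb P(U\in J)\,\frac{h^2}r\int_0^{1/h}\Psi(y)\varphi(hy/r)\,dy\ \ge\ \frac{ch^2}r . \tag{14}
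$$
The inequality follows by dominated convergence, since $h\le n^{-\epsilon/2}$ and $h/r\le1/\sqrt{\log n}$.

**Step 2: the perturbation is undetectable.** Draw $\theta$ from the prior of Appendix A.3. Draw a test covariate $X_0$ and a bit $I\sim\mathrm{Bern}(\gamma_{Q_\theta}(X_0))$. Let $M_i$ be the joint law of $(X_0,I)$ and the sample, when the first $i$ observations come from $Q_\theta$ and the rest from $P_\theta$. We claim that
$$
\mathrm{TV}(M_0,M_n)\le n^{-4}. \tag{15}
$$

Let $\mathcal D$ contain $(X_0,I)$ and all observations except the $i$th. The law of $(\theta,\mathcal D,X_i,T_i)$ is the same in experiments $i-1$ and $i$, and $(X_i,T_i)$ is independent of $(\theta,\mathcal D)$. Only the conditional mean of $Y_i$ changes. Hence
$$
\mathrm{TV}(M_{i-1},M_i)=\overline{\mathbb E}\bigl|\overline{\mathbb E}[\psi_\theta(X_i)\mid\mathcal D,X_i]\bigr|\le\overline{\mathbb E}\bigl|\overline{\mathbb E}[\Psi(\theta^\top W_i/h)\mid\mathcal D,W_i]\bigr|+\sup_{|y|>1/h}|\Psi(y)| .
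$$
The last term accounts for the restriction $|z|\le1$. It is negligible because $\Psi$ is Schwartz. The square of the other term is at most
$$
\overline{\mathbb E}\,\langle\Psi(z/h)\Psi(z'/h)\rangle,
$$
where $\theta'$ is a posterior draw given $\mathcal D$.

For vectors $a,a'$,
$$
\mathbb E[\sin(a^\top W)\sin(a'^\top W)]=\tfrac12\bigl(e^{-\|a-a'\|^2/2}-e^{-\|a+a'\|^2/2}\bigr).
$$
If $\theta,\theta'$ are separated and $\omega,\omega'\in[1,2]$, then
$$
\|\omega\theta-\omega'\theta'\|^2=(\omega-\omega')^2r^2+\omega\omega'\|\theta-\theta'\|^2\ge\delta_0^2 .
$$
For separated pairs, therefore, $\langle\Psi(z/h)\Psi(z'/h)\rangle\le e^{-\delta_0^2/(2h^2)}\le n^{-12}$. Other pairs contribute at most $e^{-cd}$, by Lemma A.4. So $\mathrm{TV}(M_{i-1},M_i)\le n^{-5}$, and summing over $i$ proves (15).

**Step 3: unspent budget.** Let $\eta$ be the supremum of the excess harm in the theorem. Under $M_n$, the mean of $\hat\pi(X_0)I$ is at most $\alpha+\eta$. Now take the data from $P_\theta$. By (13)–(15) and Lemma A.1(c),
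$$
\begin{aligned}
\alpha+\eta+n^{-4}\ \ge\ \overline{\mathbb E}\langle\hat\pi\gamma_{Q_\theta}\rangle
&\ge\overline{\mathbb E}\langle\hat\pi\gamma_\theta\rangle+ch^2/r-h\,\overline{\mathbb E}\langle(1-\hat\pi)\mathbf 1_{K_\theta}\rangle\\
&\ge\overline{\mathbb E}\langle\hat\pi\gamma_\theta\rangle+ch^2/r-Ch\,\overline{\mathbb E}L_\theta(\hat\pi).
\end{aligned}
$$
The multiplier $\lambda_\theta$ is constant on the sphere. Substituting into (4),
$$
\overline{\mathbb E}\,\mathrm{Reg}_\theta\ge\lambda_\theta\bigl(ch^2/r-\eta-n^{-4}\bigr)+(1-Ch)\,\overline{\mathbb E}L_\theta(\hat\pi).
$$
The last term is nonnegative, and $h^2/r\asymp d/(nr\log n)$ dominates $n^{-4}$. ∎

### B.2 Proof of Theorem 3

**Lower bound.** We use weighted conformal validity (Tibshirani et al., 2019), in the following form. Suppose that i.i.d. calibration pairs and an independent test pair share the conditional law of the label. Suppose also that the weights are proportional to the test-to-calibration covariate density ratio. Then, for a fixed score, the weighted p-value evaluated at the true test label is at most $\alpha$ with probability at most $\alpha$.

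Condition on the training fold and on the $G_i$. Give the test unit an artificial label that equals 0 with probability $\gamma+\ell_\kappa$. By (5), the conditions above hold for the included pairs $(X_i,Y_i^\dagger)$, with weights $1/\bar g$. When the artificial label is 0, the weighted p-value is $p(X)$. Therefore
$$
\mathbb E_\theta\langle\hat\pi(\gamma_\theta+\ell_\kappa)\rangle\le\alpha .
$$
Using (4), $\ell_\kappa\le1$ and Lemma A.1(c),
$$
\mathrm{Reg}_\theta\ge\lambda_\theta\mathbb E_\theta\langle\hat\pi\ell_\kappa\rangle+\mathbb E_\theta L_\theta(\hat\pi)\ge c\,\mathbb E_\theta\langle\ell_\kappa\mathbf 1_{K_\theta}\rangle\ge c\,\mathbb E_\theta\bigl\langle|z|(1-\kappa\operatorname{sgn}z)\mathbf 1_{K_\theta}\bigr\rangle . \tag{16}
$$

Draw $\theta$ from the prior and $\theta'$ from the posterior. Then $(\theta,\kappa)$ and $(\theta',\kappa)$ have the same law. For a separated pair, (12) shows that the event
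$$
u\in J,\qquad \delta_0\le|z-z'|\le2\delta_0,\qquad |z+z'|\le\delta_0/2
$$
has probability at least $c\delta_0/r$. On this event, $z$ and $z'$ have opposite signs and absolute values in $[\delta_0/4,1]$. The last integrand in (16), summed over $\theta$ and $\theta'$, is then at least $\delta_0/2$, whatever $\kappa\in[-1,1]$ is. Lemma A.4 gives $\overline{\mathbb E}\,\mathrm{Reg}_\theta\ge c\delta_0^2/r$.

**Upper bound.** Apply Lemmas A.2 and A.3 with $\alpha'=\alpha$, and take expectations in (11). This gives $\mathrm{Reg}_\theta\le C(s_\theta+\delta^2+\log^2n/n)\le C(s_\theta+\delta^2)$. ∎

### B.3 Proof of Theorem 4

All bounds in this proof are uniform over populations and over the value of $\hat\theta$, on which we condition.

**Step 1: the smoothed sign.** Let $\nu(x)=\mathbb E\sigma_1(x)$. We show that, for every $x$,
$$
|\hat\Gamma(x)|+1\le n^{\epsilon/10},\qquad \mathbb E\hat\Gamma(x)=\Gamma(\Omega\nu(x))+\mathrm{negl}. \tag{17}
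$$
Extend $\mathcal I_2$ to an infinite i.i.d. sequence, and let $\tilde\Gamma$ be (8) without truncation. Each factor in the product has modulus at most $e^{\Omega^2/(2m^2)}$. Its argument is at most $t\Omega/m\le t$ in absolute value. The imaginary part of the product is thus bounded by $n^{\epsilon N'/(40m)}\min\{1,tN'\}$, and
$$
|\tilde\Gamma(x)|\le C\,n^{\epsilon N'/(40m)}\log(2+N').
$$
For $N'\le2m$, this gives the first part of (17).

The Poisson generating function shows that the product has mean $e^{\mathrm it\Omega\nu(x)}$. By Fubini's theorem and (7), $\mathbb E\tilde\Gamma(x)=\Gamma(\Omega\nu(x))$. The displayed bound has second moment polynomial in $n$, and $\mathbb P(N'>2m)\le e^{-m/3}$. Cauchy–Schwarz gives the second part of (17).

**Step 2: the refund is conservative.** Put
$$
M=\langle\mathbf 1_A|\Delta|\rangle,\qquad D=\langle\mathbf 1_A\hat\kappa\Delta\rangle,\qquad \Sigma=M-D=\langle\mathbf 1_A\ell_{\hat\kappa}\rangle,\qquad \Sigma_0=\min\{\Sigma,\zeta\}.
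$$
Given $\hat\Gamma$, the mean of $\hat\Sigma$ is $\langle\mathbf 1_A\Delta(\hat\Gamma-\hat\kappa)\rangle$. By (17),
$$
\mathbb E\hat\Sigma=\Sigma-\bigl\langle\mathbf 1_A\{|\Delta|-\Delta\,\Gamma(\Omega\nu)\}\bigr\rangle+\mathrm{negl}\ \le\ \Sigma+\mathrm{negl}. \tag{18}
$$
By (17) and Hoeffding's inequality, typically
$$
|\hat\Sigma|\le n^{\epsilon/10}\bigl(M+\log n/\sqrt n\bigr),\qquad |\hat D-D|\le\log n/\sqrt n . \tag{19}
$$

We claim that $\mathbb E\hat R\le\Sigma_0+\mathrm{negl}$. There are three cases.

- If $\Sigma\ge\zeta$, the claim follows from $\hat R\le\zeta$.
- If $D>2\zeta$, then typically $\hat D>\zeta$ and $\hat R=0$.
- Otherwise $M\le3\zeta$, so (19) gives $\hat\Sigma\ge-\alpha/4$ typically. Clipping from below then changes the mean negligibly, because $|\hat\Sigma|\le n$ always. Clipping from above can only lower the mean. Since $\hat D$ is independent of $\hat\Sigma$, (18) gives $\mathbb E\hat R\le\mathbb P(\hat D\le\zeta)\,\Sigma+\mathrm{negl}\le\Sigma_0+\mathrm{negl}$.

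**Step 3: the harm rate.** Take $B$ from Lemma A.3 with $\alpha'=\alpha+\hat R-1/n$. If $\hat\lambda\le\lambda_+$, the output treats all of $A$, so
$$
\langle\hat\pi\gamma\rangle\le B-\langle\hat\pi\ell_{\hat\kappa}\rangle\le B-\Sigma_0 .
$$
Otherwise $\langle\hat\pi\gamma\rangle=0$. Hence
$$
\mathbb E\langle\hat\pi\gamma\rangle\le\mathbb E(B-\Sigma_0)_+\le\mathbb EB-\Sigma_0+\mathbb P(B<\zeta)\le\alpha-1/n+\mathrm{negl}\le\alpha .
$$
The third inequality uses Step 2, Lemma A.3(a) and $\alpha'\ge\alpha/2$. ∎

### B.4 Proof of Theorem 5

Condition on $\hat\theta$ satisfying the typical bound $\|\hat\theta-\theta\|\le C\delta$, and keep the notation of Appendix B.3. The covariates with $|z-\hat z|>\delta\log n$ or $\|w\|>2\sqrt d$ have negligible probability.

**Step 1: the safeguards are typically inactive.** Outside that negligible set, $|z|\le2\delta\log n$ on $A$. Hence
$$
|D|\le M\le\langle|z|\mathbf 1\{|z|\le2\delta\log n\}\rangle+\mathrm{negl}\le Cs_\theta\log^2n+\mathrm{negl}.
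$$
Recall that $s_\theta\le\delta\le n^{-\epsilon/2}$ and $1/n\le n^{-\epsilon}\delta^2$. By (19), typically $\hat D\le\zeta$ and $|\hat\Sigma|\le n^{\epsilon/8}(s_\theta+n^{-1/2})\le\zeta/2$. Together with Lemma A.3(a), this shows that typically
$$
\hat R=\hat\Sigma,\qquad |B-\alpha|\le\zeta,\qquad (B-\alpha)^2\le C\bigl(s_\theta/\log n+\delta^2\bigr). \tag{20}
$$
Lemmas A.1(a) and A.3(b) then give $|\hat\lambda-\lambda_{\hat\theta}|\le C\zeta<1/\log n$. So the output is typically $\pi=\pi_{\hat\lambda,\hat\theta}$.

**Step 2: little slack lies outside $A$.** A treated point outside $A$ has either $\hat\lambda<\rho_{\hat\theta}\le\lambda_+$ or $|\hat z|>\delta\log n$. For fixed $w$, the first condition confines $u$ to an interval of length at most $C/\log n$. Under the second, positive slack requires $|z-\hat z|>\delta\log n$. The pointwise bound in Lemma A.2 depends only on $w$, so typically
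$$
\langle\pi\ell_{\hat\kappa}\rangle\le\Sigma+Cs_\theta/\log n+\mathrm{negl}. \tag{21}
$$

**Step 3: the slack on $A$ is refunded.** Let $\bar\Lambda(y)=2\mathbb E\Lambda(U+y)-1$. This function is increasing, with derivative at least $c$ on $[-1,1]$. For $w\neq0$, put $a=z/\|w\|$ and $a'=(\|\theta\|^2-a^2)^{1/2}$. Decomposing a voter's covariate along $w$ gives
$$
\nu(x)=\tfrac12\mathbb E\bigl[\bar\Lambda(a|Z_1|+a'Z_2)-\bar\Lambda(-a|Z_1|+a'Z_2)\bigr].
$$
So $\nu$ has the sign of $z$. Restricting the expectation to $|Z_1|,|Z_2|\le1$ gives $|\nu|\ge c|a|$. For $\|w\|\le2\sqrt d$, it follows that $|\Omega\nu|\ge c|z|\sqrt{\log n}/\delta$. By the tail bound after (7),
$$
\bigl\langle|\Delta_\theta|-\Delta_\theta\Gamma(\Omega\nu)\bigr\rangle\le C\Bigl\langle\frac{|z|}{(1+|z|\sqrt{\log n}/\delta)^3}\Bigr\rangle+\mathrm{negl}\le C\tilde s_\theta+\mathrm{negl},
$$
where $\tilde s_\theta=\min\{\|\theta\|,\delta^2/(\|\theta\|\log n)\}$. Here we used $\langle|z|\rangle\le\|\theta\|$ and the bound $1/\|\theta\|$ on the density of $z$.

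By (18) and (20), $\mathbb E\hat R\ge\Sigma-C\tilde s_\theta-\mathrm{negl}$. Lemma A.3(a) then gives $\alpha-\mathbb EB\le-\Sigma+C\tilde s_\theta+C/n$. Take expectations in (11) and use (20) and (21). The terms in $\Sigma$ cancel, and $s_\theta/\log n\le\tilde s_\theta$, so $\mathrm{Reg}_\theta\le C(\tilde s_\theta+\delta^2)$. ∎

### B.5 Proof of Theorem 6

**Lower bound.** For a model-safe algorithm, (4) gives $\mathrm{Reg}_\theta\ge\mathbb E_\theta L_\theta(\hat\pi)$. With $\theta$ from the prior and $\theta'$ from the posterior,
$$
2\,\overline{\mathbb E}\,\mathrm{Reg}_\theta\ge\overline{\mathbb E}\,[L_\theta(\hat\pi)+L_{\theta'}(\hat\pi)].
$$
For a separated pair, the event $\delta_0\le|z-z'|\le2\delta_0$, $r/2\le|z+z'|\le r$ has probability at least $c$. On it, $|z|,|z'|\le1$ and
$$
\bigl||z|-|z'|\bigr|=\min\{|z-z'|,|z+z'|\}\ge\delta_0 .
$$
Lemmas A.1(d) and A.4 give $\overline{\mathbb E}\,\mathrm{Reg}_\theta\ge c\delta_0^2$.

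**Upper bound, Step 1: only length matters to first order.** We claim that, for $\|\theta\|,\|\theta'\|\le3/5$,
$$
\langle\pi^*_{\theta'}\gamma_\theta\rangle=\alpha+a_\theta(\|\theta'\|-\|\theta\|)+O(\|\theta-\theta'\|^2), \tag{22}
$$
where $a_\theta\in[0,C]$ does not depend on $\theta'$.

Write $\theta'=\|\theta'\|\mathbf e$ for a unit vector $\mathbf e$, and let $\theta''=\|\theta\|\mathbf e$. The three vectors are within $2\|\theta-\theta'\|$ of each other. By Lemma A.1(a,b) and $|\gamma_\theta-\gamma_{\theta'}|\le|z-z'|$, any choice of $\theta_1,\dots,\theta_4$ among them satisfies
$$
\langle(\pi^*_{\theta_1}-\pi^*_{\theta_2})(\gamma_{\theta_3}-\gamma_{\theta_4})\rangle=O(\|\theta-\theta'\|^2). \tag{23}
$$
Since $\langle\pi^*_{\theta'}\gamma_{\theta'}\rangle=\alpha$, it follows that
$$
\langle\pi^*_{\theta'}\gamma_\theta\rangle-\alpha=\langle\pi^*_{\theta''}(\gamma_\theta-\gamma_{\theta''})\rangle+\langle\pi^*_{\theta''}(\gamma_{\theta''}-\gamma_{\theta'})\rangle+O(\|\theta-\theta'\|^2).
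$$
A reflection exchanges $\theta$ and $\theta''$. The first term therefore equals $-\frac12\langle(\pi^*_\theta-\pi^*_{\theta''})(\gamma_\theta-\gamma_{\theta''})\rangle$, which is covered by (23). Taylor expansion of the second term in the length gives (22), with
$$
a_\theta=\bigl\langle\pi^*_{\theta''}\,\Lambda'(-u-\|\theta\|\,|\mathbf e^\top w|)\,|\mathbf e^\top w|\bigr\rangle .
$$
By rotation invariance, $a_\theta$ does not depend on $\mathbf e$.

**Step 2: estimating the length.** Let $j_0=\lceil7/\epsilon\rceil$ and use $2j_0+3$ equal folds. One fold gives $\hat v$. Pair the others, and let $\hat t_0,\dots,\hat t_{j_0}$ be the inner products of the two averages of $S_iW_i$ in each pair. These are independent and unbiased for $t=\beta(\|\theta\|)^2$. Conditioning on one fold of a pair, the sub-Gaussian bounds in the proof of Lemma A.2 show that typically
$$
|\hat t_j-t|\le C(\sqrt t+\delta)\log n/\sqrt n\qquad\text{for all }j. \tag{24}
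$$
Put $t_*=d^{2/3}/n$ and
$$
\hat\beta=\mathbf 1\{\hat t_0\ge t_*\}\sqrt{\hat t_0}\ \sum_{j=0}^{j_0}\binom{1/2}{j}\prod_{l=1}^j\Bigl(\frac{\hat t_l}{\hat t_0}-1\Bigr).
$$
The second moment of $\hat\beta$ is polynomial in $n$, so events of negligible probability affect its mean negligibly.

If $t<t_*/2$, then typically $\hat t_0<t_*$ and $\hat\beta=0$. If $t\ge t_*/2$, the right side of (24) is at most $C\sqrt t\,d^{1/6}\log n/\sqrt n\le d^{-1/7}t$. In that case, when $\hat t_0\ge t_*$:

- typically $\hat\beta\ge0$ and $|\hat\beta-\sqrt t|\le Cd^{1/6}\log n/\sqrt n\le\delta$;
- $\mathbb E[\hat\beta\mid\hat t_0]$ is the degree-$j_0$ Taylor polynomial of the square root about $\hat t_0$, evaluated at $t$, so it is typically within $Cd^{-j_0/7}\le C/n$ of $\sqrt t$.

If $t>2t_*$, then $\hat t_0\ge t_*$ typically. Since $\sqrt{2t_*}\le\delta$, in all cases we typically have $\hat\beta\ge0$ and $|\hat\beta-\sqrt t|\le\delta$. Moreover,
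$$
\mathbb E\hat\beta=\sqrt t-b_\theta^*+O(1/n),\qquad b_\theta^*:=\sqrt t\;\mathbb P(\hat t_0<t_*).
$$
Here $0\le b_\theta^*\le Cd^{1/3}/\sqrt n$. If $\|\theta\|\ge\delta$, then $t>2t_*$ and $b_\theta^*$ is negligible.

**Step 3: the policy.** Let $\tilde\theta$ have the direction of $\hat v$ and length $\beta^{-1}(\hat\beta)$, after clipping $\hat\beta$ to $[0,\beta(3/5)]$. Typically the clip is inactive and, as in Lemma A.2, $\|\tilde\theta-\theta\|\le C\delta$. Expanding $\beta^{-1}$ to second order and using (22),
$$
\mathbb E_\theta\langle\pi^*_{\tilde\theta}\gamma_\theta\rangle=\alpha-a_\theta b_\theta^*/\beta'(\|\theta\|)+O(\delta^2).
$$
This is at most $\alpha+C_0\delta^2$ for all $\|\theta\|\le1/2$, where $C_0$ depends only on $\alpha$ and $\epsilon$. Therefore
$$
\hat\pi=\frac{\alpha}{\alpha+C_0\delta^2}\,\pi^*_{\tilde\theta}
$$
is model-safe. The prefactor changes welfare by $O(\delta^2)$, and $\mathbb E_\theta L_\theta(\pi^*_{\tilde\theta})\le C\delta^2$ by Lemma A.1(a,b). By (4), $\mathrm{Reg}_\theta(\hat\pi)\le C(\delta^2+b_\theta^*)$, which gives both upper bounds. ∎
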